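# On Approximately Low-Rank Hankel Time Series: How Far Are They from a Linear Recurrence?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agarwal, Alomar and Shah analyze multivariate singular spectrum analysis for $(G,\epsilon)$-Hankel time series, whose Hankel matrices of every size are entrywise within $\epsilon$ of rank $G$. Any series uniformly within $\epsilon$ of a linear recurrence of order $G$ has this property. We prove the converse, with a loss that depends only on $G$. Every $(G,\epsilon)$-Hankel series, univariate or multivariate, bounded or not, is within $(2G+1)\epsilon$ of a single recurrence of order $G$ in root-mean-square, simultaneously over all horizons. The constant $2G+1$ is optimal for every $G$. The same recurrence has error at most $9G^{3/2}\epsilon$ at every time step. Allowing a higher order helps only slowly. With a sufficiently large polynomial order, the optimal loss is $\sqrt G$ up to logarithmic factors, in both norms. A constant loss is attainable, and the order it requires lies between $\exp(cG^{1/3})$ and $\exp(CG\log G)$ for large $G$.

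## 1. Introduction

Many methods for imputing and forecasting a time series rest on Kronecker's theorem: a sequence has a Hankel matrix of finite rank exactly when it obeys a linear recurrence. Real signals are only approximately of low rank. To interpret guarantees proved under that weaker assumption, one needs to know whether it still forces the signal to follow a recurrence.

**Setup.** Time is indexed by $t\in\mathbb N_0=\{0,1,\dots\}$, and $f=(f_1,\dots,f_N)$ is a collection of real time series. Following Agarwal, Alomar and Shah [2], call $f$ a *$(G,\epsilon)$-Hankel* series if, for every $T$, the stacked Hankel matrix
$$\big(f_n(i+j)\big),\qquad\text{with rows } i<T\text{ and columns }(n,j),\ n\le N,\ j<T,\tag{1}$$
is entrywise within $\epsilon$ of a matrix of rank at most $G$. The approximating matrix need not be Hankel, and it may change with $T$.

The first example in [2] is a linear recurrent formula (LRF) of order $G$ plus a perturbation bounded by $\epsilon$ [2, Proposition 5.3]. Another example, the Hölder latent variable model [2, Proposition 5.5], comes with no visible recurrence.

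**Goal.** We ask two questions. (i) Is every $(G,\epsilon)$-Hankel series close, for all time, to one LRF of order $G$? (ii) By what factor must $\epsilon$ be multiplied, and how much does a higher order help?

### 1.1 An All-Pass Decomposition

A linear dependence among $G+1$ rows of the approximating matrix gives a recurrence that $f$ satisfies with a small residual (compare [2, Proposition 5.6]). This does not answer (i), because residuals accumulate. For instance, $\epsilon\sqrt t$ has increments at most $\epsilon$, yet it drifts away from every constant. We use instead a dependence among infinitely many rows, chosen so that residuals cannot accumulate.

*Filtering.* After removing any exponentially growing component, we find a filter $b=(b_0,b_1,\dots)$ that annihilates the columns of the approximating matrix. The Borsuk–Ulam theorem lets us take $b$ to be *all-pass*, meaning that its transfer function has modulus one, and of order at most $G$. Such a filter has $\|b\|_1\le 2G+1$. Hence
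$$y_n(t)=\sum_{i\ge0}b_if_n(t+i)\qquad\text{satisfies}\qquad |y_n(t)|\le(2G+1)\epsilon .$$

*Reconstruction.* We then run the same filter forward in time and set $h_n=b*y_n$. This does not increase the energy on any initial interval, and $f_n-h_n$ obeys a recurrence exactly.

### 1.2 Our Contributions

**A converse with the optimal constant.** The decomposition gives root-mean-square error $(2G+1)\epsilon$ at all horizons at once (Theorem 4.1). It also gives uniform error $9G^{3/2}\epsilon$ (Theorem 4.2). Neither bound depends on $N$, on the horizon, on the size of $f$, or on a spectral gap. A positive combination of $G+1$ decaying exponentials shows that $2G+1$ cannot be lowered (Theorem 4.3).

**Order against accuracy.** For $1\le d\le G$, order $(2G)^{O(d)}$ suffices for uniform error $21\sqrt{G/d}\,\epsilon$ (Theorem 5.1). Conversely, order $k$ cannot guarantee error below $c\sqrt G\,\epsilon/\log^{3/2}(k+1)$ (Theorem 5.2).

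**Summary of contributions.** The table gives the worst-case factor multiplying $\epsilon$. The lower bounds hold in both norms, already for $N=1$. Throughout, $c$ and $C$ are positive absolute constants.

| Order of the LRF | Lower bound | Upper bound (root-mean-square) | Upper bound (uniform) |
|---|---|---|---|
| $G$ | $2G+1$ | $2G+1$ | $9G^{3/2}$ |
| $(2G)^{C}$ | $c\sqrt G/\log^{3/2}(2G)$ | $21\sqrt G$ | $21\sqrt G$ |
| $(2G)^{Cd}$, $d\le G$ | $c\sqrt G/(d\log 2G)^{3/2}$ | $21\sqrt{G/d}$ | $21\sqrt{G/d}$ |

## 2. Related Work

**Singular spectrum analysis and recurrences.** The $(G,\epsilon)$-Hankel class is introduced in [2], which proves closure properties and error bounds for it but does not characterize its members. A separate literature estimates signals that obey an unknown recurrence; see Ostrovskii [16] and the references there. Our results quantify the distance between the two model classes.

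**Structured low-rank approximation.** For a bounded Hankel operator on $\ell_2$, Adamyan, Arov and Krein [1] show that the best rank-$G$ error in operator norm is attained by a Hankel operator. An entrywise bound on an infinite matrix gives no bound on its operator norm, so that theorem does not apply here. Theorems 4.3 and 5.2 show that its entrywise analogue is false, even if one allows a constant-factor loss and a polynomial increase in rank.

For finite matrices, Kapralov, Musco and Sheth [14] construct Hankel approximations of positive semidefinite Hankel matrices, with rank logarithmic in the size. Iosevich [11] compares effective Hankel rank with Fourier sparsity on a fixed window. Our bounds need no positivity and do not depend on a window.

**Stability of functional equations.** For $N=1$, our hypothesis says that $f$ approximately solves the Levi-Civita equation $f(i+j)=\sum_{l\le G}u_l(i)v_l(j)$ on the semigroup $\mathbb N_0$. The closest earlier work is Shulman's stability theory for this equation on amenable groups [17, 18], which compares widths of orbits with distances to invariant subspaces. Johnson [12] treats a related rank-one question for Banach algebras. We know of no earlier sharp or polynomial constants on $\mathbb N_0$, and of no earlier trade-off between order and error. Our treatment of growing components is a superstability argument in the spirit of Székelyhidi [19].

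**Tools.** Applying the Borsuk–Ulam theorem to Blaschke products is an idea of Fisher and Micchelli [8]. The bound $\|b\|_1\le2G+1$ is due to Boyd and Doyle [6]. The trace argument in Theorem 4.2 is the usual rank bound for perturbed identity matrices [3]. Theorem 5.1 combines determinant maximization from optimal design [15], Barvinok's tensor-power device [5], Gallagher's large sieve argument [10], and a standard energy increment. Theorem 5.2 uses the known low-rank approximation of the greater-than matrix (see [4]). Both lower bounds use de la Vallée Poussin's alternation argument. We prove the forms of these tools that we need.

## 3. Model

### 3.1 Approximate Low-Rank Hankel Representation

Let $G\ge1$ and $\epsilon\ge0$. We make one assumption.

**Property 1.** The series $f=(f_1,\dots,f_N)$ is $(G,\epsilon)$-Hankel in the sense of (1).

For $N=1$ this is the definition in [2], with time shifted by one. For $N>1$, the approximate factor model of [2] satisfies it with suitable parameters [2, Proposition D.1].

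Write $S$ for the shift, $(Sx)(t)=x(t+1)$.

**Proposition 3.1.** *Under Property 1 there are a space $V$ of real sequences with $\dim V\le G$, and elements $m_{nj}\in V$, such that $\|S^jf_n-m_{nj}\|_\infty\le\epsilon$ for all $n$ and $j$.*

### 3.2 Linear Recurrences and Error Metrics

**Definition 3.2.** Let $\mathsf{LRF}_k$ be the set of $g=(g_1,\dots,g_N)$ for which a single nonzero real polynomial $q$ of degree at most $k$ satisfies $q(S)g_n=0$ for all $n$. Equivalently, $g_n(t)=\sum_{l=1}^k\alpha_lg_n(t-l)$ for $t\ge k$, with coefficients that do not depend on $n$.

**Proposition 3.3.** *Every $g\in\mathsf{LRF}_k$ is $(k,0)$-Hankel. Moreover, $\mathsf{LRF}_k+\mathsf{LRF}_{k'}\subseteq\mathsf{LRF}_{k+k'}$, and $\mathsf{LRF}_k$ is closed under pointwise limits.*

Both propositions are proved in Appendix A. We measure errors by
$$\|h\|_{\rm rms}=\max_n\,\sup_{T\ge1}\Big(\frac1T\sum_{t<T}h_n(t)^2\Big)^{1/2},\qquad \|h\|_\infty=\max_n\,\sup_t|h_n(t)| .$$
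The first norm controls the mean squared error used in [2] at every horizon.

**Definition 3.4.** Let $\kappa_{\rm rms}(G,k)$ be the least $\kappa$ such that
$$\inf_{g\in\mathsf{LRF}_k}\|f-g\|_{\rm rms}\le\kappa\epsilon$$
for all $N$, all $\epsilon>0$ and all $f$ satisfying Property 1. Define $\kappa_\infty(G,k)$ in the same way using $\|\cdot\|_\infty$.

Clearly $\kappa_{\rm rms}\le\kappa_\infty$.

## 4. Main Results

An *all-pass filter of order $k$* is the coefficient sequence $b$ of a real Blaschke product
$$B(z)=\sum_{i\ge0}b_iz^i=\pm\frac{q(z)}{q^*(z)},\qquad q^*(z)=z^kq(1/z),$$
where $q$ is a monic real polynomial of degree $k$ with all roots in $|z|<1$. Thus $|B|=1$ on the unit circle. We write $(b*y)(t)=\sum_{i\le t}b_iy(t-i)$.

### 4.1 Upper Bounds

**Theorem 4.1 (All-pass decomposition).** *Let Property 1 hold. There are $g\in\mathsf{LRF}_G$, an all-pass filter $b$ of order at most $G$, and sequences $y_1,\dots,y_N$ such that*
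$$f_n=g_n+b*y_n,\qquad\|y_n\|_\infty\le(2G+1)\epsilon .$$
*In particular, $\|f-g\|_{\rm rms}\le(2G+1)\epsilon$.*

**Theorem 4.2 (Uniform error).** *The same $g$ satisfies*
$$\|f-g\|_\infty\le\big(1+\sqrt{2G}+2\sqrt G\,(2G+1)\big)\epsilon\le9G^{3/2}\epsilon .$$

**Remark.** In [2] the recurrence is required to hold on all of $\mathbb Z$, which excludes the characteristic root $0$. A root $0$ of multiplicity $m$ contributes a component supported on $t<m$. Replace that component by the solution of $x(t+m)=\zeta x(t)$ with the same first $m$ values. For small $\zeta\ne0$ this changes $g$ arbitrarily little, and the result extends to $\mathbb Z$. The last inequality in Theorem 4.2 is strict when $\epsilon>0$. So, on the half-line seen by its Hankel matrices, a $(G,\epsilon)$-Hankel series with $\epsilon>0$ is a $(G,9G^{3/2}\epsilon)$-LRF in the terminology of [2].

### 4.2 Optimality

**Theorem 4.3 (Exact constant).** *For any $0<x_1<\dots<x_{G+1}<1$, the series*
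$$f(t)=2x_1^t+\dots+2x_G^t+x_{G+1}^t$$
*is $\big(G,\frac1{2G+1}\big)$-Hankel. For every $\delta>0$, the $x_l$ can be chosen so that $\|f-g\|_{\rm rms}\ge1-\delta$ for all $g\in\mathsf{LRF}_G$. Consequently,*
$$\kappa_{\rm rms}(G,G)=2G+1 .$$

In this example the $G+1$ modes decay on widely separated time scales. A matrix of rank $G$ can spread the cost of the missing dimension over all the modes, whereas a recurrence cannot. The example uses very long horizons, and we do not claim the same loss on a short window.

Theorems 4.1, 4.2 and 4.3 are proved in Appendices B, C and D, respectively.

## 5. Recurrences of Higher Order

### 5.1 Trading Order for Accuracy

**Theorem 5.1 (Upper bound).** *Let Property 1 hold, and let $1\le d\le G$ be an integer. There is $g\in\mathsf{LRF}_k$ with $k\le(2G)^{Cd}$ such that*
$$\|f-g\|_\infty\le21\sqrt{G/d}\;\epsilon .$$

**Theorem 5.2 (Lower bound).** *For all $k\ge G\ge1$,*
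$$\kappa_{\rm rms}(G,k)\ge \frac{c\sqrt G}{\log^{3/2}(k+1)} .$$
*This holds already for univariate sums of $k+1$ decaying exponentials.*

The proofs are in Appendices E and D, respectively. Taking $d=1$ and $d=G$ gives the following.

**Corollary 5.3.** *For every sufficiently large fixed integer $p$, both $\kappa_{\rm rms}(G,G^p)$ and $\kappa_\infty(G,G^p)$ equal $G^{1/2+o(1)}$ as $G\to\infty$. For large $G$, the least $k$ with $\kappa_\infty(G,k)\le21$ lies between $\exp(cG^{1/3})$ and $\exp(CG\log G)$.*

### 5.2 Implications for the Spatio-Temporal Factor Model

In the approximate model of [2], $f_n=\sum_{r\le R}U_{nr}W_r$, where $|U_{nr}|\le\Gamma_1$ and each factor $W_r$ is $(G,\epsilon)$-Hankel. Applying Theorems 4.1 and 4.2 to each factor shows that this model is a bounded perturbation of the exact model with the same ranks and loadings.

**Corollary 5.4.** *There are factors $\widetilde W_r$ of Hankel rank at most $G$ such that $\tilde f_n=\sum_rU_{nr}\widetilde W_r$ satisfies*
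$$\|f-\tilde f\|_{\rm rms}\le(2G+1)R\Gamma_1\epsilon,\qquad\|f-\tilde f\|_\infty\le9G^{3/2}R\Gamma_1\epsilon .$$

Theorem 5.1 with $d=G$, together with Proposition 3.3, identifies the series that the model represents to arbitrary accuracy.

**Corollary 5.5.** *A series is a uniform limit of LRFs if and only if, for every $\epsilon>0$, it is $(G,\epsilon)$-Hankel for some $G$.*

For bounded series, this qualitative statement is a form of Fréchet's theorem on asymptotic almost periodicity [9]. Theorem 5.1 also supplies rates. By [2, Proposition 5.5], a latent variable series with smoothness $\alpha$ and latent dimension $K$ is $(G,O(G^{-\alpha/K}))$-Hankel for large $G$. Every such series is therefore a uniform limit of LRFs. When $\alpha>K/2$, the case $d=1$ shows that the error decays polynomially in the order.

## 6. Conclusion

Entrywise approximate Hankel rank forces a time series to stay near a single recurrence for all time. At order $G$ the loss is exactly $2G+1$ in root-mean-square, and at large polynomial order it is about $\sqrt G$ in both norms.

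Three questions remain open. We have only located the uniform constant $\kappa_\infty(G,G)$ between $2G+1$ and $9G^{3/2}$. We do not know whether order $O(G)$ already gives loss $O(\sqrt G)$. Finally, our proofs establish existence and do not provide an efficient algorithm.

## Appendix A. Helper Lemmas

**Proof of Proposition 3.1.** Each entry of the $T$-th approximating matrix stays within $\epsilon$ of a fixed number. A diagonal subsequence therefore converges entrywise to an infinite matrix $M$. All minors of $M$ of size $G+1$ vanish. Let $m_{nj}$ be its columns and $V$ their span. ∎

**Proof of Proposition 3.3.** All shifts of the $g_n$ lie in $\ker q(S)$, which has dimension $\deg q$. A sum is annihilated by the product of the two polynomials. For limits, normalize the coefficient vectors of the polynomials to unit length and pass to a convergent subsequence. ∎

**Lemma A.1 (see [6]).** *An all-pass filter $b$ of order $k$ satisfies $\|b\|_1\le2k+1$. Moreover, $\sum_{t<T}(b*y)(t)^2\le\sum_{t<T}y(t)^2$ for every sequence $y$ and every $T$.*

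*Proof.* Convolution with $b$ is an isometry of $\ell_2(\mathbb Z)$. The values $(b*y)(t)$ for $t<T$ depend only on $y(0),\dots,y(T-1)$. This gives the second claim.

The matrix $\Gamma=(b_{i+j+1})_{i,j\ge0}$ is a submatrix of the convolution operator, so its norm is at most one. Since $q^*B=\pm q$, the sequence $(b_1,b_2,\dots)$ obeys a recurrence of order $k$, so $\Gamma$ has rank at most $k$. Its nuclear norm is thus at most $k$.

The nuclear norm bounds the absolute sum of the diagonal, and also that of the first superdiagonal. Hence $\sum_i|b_{2i+1}|\le k$ and $\sum_i|b_{2i+2}|\le k$. Finally, $|b_0|\le1$. ∎

**Lemma A.2 (compare [8]).** *Let $V\subset\ell_1(\mathbb N_0)$ be a real subspace of dimension at most $k$. Some all-pass filter $b$ of order at most $k$ satisfies $\sum_ib_iv(i)=0$ for all $v\in V$.*

*Proof.* We use Schur's recursion to attach a function $B_x$ to each point $x$ of the unit sphere $\mathbb S^k$. For $k=0$ put $B_{\pm1}=\pm1$. For $k\ge1$, write $x=(x_0,\sqrt{1-x_0^2}\,x')$ with $x'\in\mathbb S^{k-1}$, and put
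$$B_x(z)=\frac{x_0+zB_{x'}(z)}{1+x_0zB_{x'}(z)} .$$
When $x_0=\pm1$ this is the constant $x_0$, whatever $x'$ is.

By induction, $B_x$ is a real rational function of degree at most $k$, analytic on the closed disc and unimodular on the circle. It is therefore a real Blaschke product. Also by induction, $B_{-x}=-B_x$, and $x\mapsto B_x(z)$ is continuous for each $|z|<1$. At $x_0=\pm1$, continuity follows from
$$|B_x(z)-x_0|\le\frac{1-x_0^2}{1-|z|}.$$

By Cauchy's formula, each coefficient $b_i(x)$ is continuous in $x$ and bounded by one. Let $v_1,\dots,v_k$ span $V$. The map $x\mapsto\big(\sum_ib_i(x)v_l(i)\big)_{l\le k}$ is then a continuous odd map from $\mathbb S^k$ to $\mathbb R^k$. By the Borsuk–Ulam theorem, it has a zero. ∎

## Appendix B. Proof of Theorem 4.1

Take $V$ and $m_{nj}$ from Proposition 3.1.

**Step 1. Removing exponential growth.** Let $\mathcal S$ be the space of sequences with $\limsup_t|x(t)|^{1/t}\le1$. It is shift-invariant and contains all bounded sequences.

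Every monic real polynomial $p$ satisfies $p(S)\mathcal S=\mathcal S$. Indeed, for subexponential $y$, the equation $(S-\lambda)x=y$ has the subexponential solution
$$x(t)=\sum_{s<t}\lambda^{t-1-s}y(s)\quad\text{if }|\lambda|\le1,\qquad x(t)=-\sum_{s\ge t}\lambda^{t-1-s}y(s)\quad\text{if }|\lambda|>1 .$$
Factor $p$ over $\mathbb C$, solve successively, and take real parts.

Let $U$ be the span of the classes of all $S^jf_n$ modulo $\mathcal S$, and let $r=\dim U$. Since $U$ is contained in the image of $V$, the space $V_0=V\cap\mathcal S$ has dimension at most $G-r$.

Let $p$ be the characteristic polynomial of $S$ acting on $U$. Then $p(S)f_n\in\mathcal S$, so there is $f_n'\in\mathcal S$ with $p(S)f_n'=p(S)f_n$. Put $e_n=f_n-f_n'$, which lies in $W=\ker p(S)$. The space $W$ has dimension $r$, and its image modulo $\mathcal S$ contains $U$. Therefore $W\cap\mathcal S=\{0\}$.

Now let $a(z)=\sum_ia_iz^i$ be any polynomial whose coefficient vector annihilates $V$. Then
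$$(a(S)f_n)(j)=\sum_ia_i\,(S^jf_n-m_{nj})(i)$$
is bounded in $j$. Hence $a(S)e_n\in W\cap\mathcal S=\{0\}$, which says that $a$ annihilates every $S^je_n$. A finite-dimensional space of sequences is the common kernel of the finitely supported functionals that vanish on it. So $S^je_n\in V$.

The sequence $m_{nj}-S^je_n$ thus lies in $V$ and is within $\epsilon$ of $S^jf_n'\in\mathcal S$. It follows that it lies in $V_0$. We conclude that every $S^jf_n'$ is within $\epsilon$ of an element of $V_0$.

**Step 2. Filtering a damped series.** Fix $0<\rho<1$ and put $f_n^\rho(t)=\rho^tf_n'(t)$. This sequence is summable, and so is every element of
$$V_\rho=\{(\rho^iv(i))_{i\ge0}:v\in V_0\}.$$
Each $S^jf_n^\rho$ is within $\epsilon$ of an element of $V_\rho$.

Lemma A.2 gives an all-pass filter $b^\rho$ of order $k\le G-r$ that annihilates $V_\rho$. Write its transfer function as $B=\sigma q/q^*$ with $\sigma=\pm1$. By Lemma A.1,
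$$y_n^\rho(j)=\sum_ib^\rho_if_n^\rho(i+j)\qquad\text{satisfies}\qquad|y_n^\rho(j)|\le(2G+1)\epsilon .$$

**Step 3. Reconstruction.** Since $y_n^\rho=B(S)f_n^\rho$, we have $q^*(S)y_n^\rho=\sigma q(S)f_n^\rho$.

Let $h_n^\rho=b^\rho*y_n^\rho$. The generating functions satisfy
$$q^*(z)\sum_th_n^\rho(t)z^t=\sigma q(z)\sum_ty_n^\rho(t)z^t .$$
Comparing coefficients of $z^{t+k}$ for $t\ge0$ gives $q(S)h_n^\rho=\sigma q^*(S)y_n^\rho$. Together, the two identities yield
$$q(S)(f_n^\rho-h_n^\rho)=0 .\tag{2}$$

**Step 4. Removing the damping.** Choose a sequence $\rho\uparrow1$ along which $k$ and $\sigma$ are constant, the roots of $q$ converge in the closed disc, and each $y_n^\rho$ converges pointwise to some $y_n$.

If a root $\lambda$ tends to a point $\zeta$ of the unit circle, its factor $(z-\lambda)/(1-\bar\lambda z)$ tends to the constant $-\zeta$, locally uniformly in the open disc. So $b^\rho$ converges coefficientwise to an all-pass filter $b$ of order at most $k$.

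At each time $t$, equation (2) involves finitely many terms. Passing to the limit gives $q_\infty(S)(f_n'-b*y_n)=0$, where $q_\infty$ is monic of degree $k$. Hence $g_n=f_n-b*y_n$ is annihilated by $pq_\infty$, which has degree at most $G$ and does not depend on $n$. The bound on $\|f-g\|_{\rm rms}$ follows from Lemma A.1. ∎

## Appendix C. Proof of Theorem 4.2

Fix $n$ and $t$, and put $h=f_n-g_n$ and $m=t+1$. Consider the $m\times m$ matrix
$$X_{ij}=h(t+i-j),\qquad 0\le i,j\le t .$$
It is a Hankel matrix of $h$ with its columns reversed. Hence $X=L+E$, where $L$ has rank at most $2G$ and $|E_{ij}|\le\epsilon$. By Theorem 4.1,
$$\|X\|_F^2\le m\sum_{s\le2t}h(s)^2\le2m^2(2G+1)^2\epsilon^2 .$$
Every diagonal entry of $X$ equals $h(t)$. Since $|\operatorname{tr}L|\le\sqrt{2G}\,\|L\|_F$,
$$m|h(t)|\le|\operatorname{tr}E|+|\operatorname{tr}L|\le m\epsilon+\sqrt{2G}\,\big(\sqrt2\,m(2G+1)\epsilon+m\epsilon\big).$$
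Divide by $m$. The resulting constant is at most $(7+\sqrt2)G^{3/2}<9G^{3/2}$. ∎

## Appendix D. Proofs of Theorems 4.3 and 5.2

### D.1 An Alternating Series

Let $m\ge2$ and $0<\lambda_1<\dots<\lambda_m<1$. Put $c_1=\dots=c_{m-1}=2$ and $c_m=1$, and define
$$\varphi(t)=\sum_{l=1}^m(-1)^{m-l}c_l\lambda_l^t .\tag{3}$$
The tail sums of the coefficients are
$$\sigma_a=\sum_{l\ge a}(-1)^{m-l}c_l=(-1)^{m-a}.$$
Put $p_1(i)=\lambda_1^i$ and $p_a(i)=\lambda_a^i-\lambda_{a-1}^i$ for $a\ge2$. These numbers are nonnegative, their sum is at most one, and $\lambda_l^i=\sum_{a\le l}p_a(i)$. Therefore
$$\varphi(i+j)=\sum_{a,b=1}^mp_a(i)\,\sigma_{\max(a,b)}\,p_b(j),\qquad\text{and in particular}\qquad\|\varphi\|_\infty\le1 .\tag{4}$$

**Lemma D.1.** *Take $\lambda_s=\Delta^s/(1+\Delta^s)$. For every $\delta>0$ and all sufficiently large $\Delta$, every $g\in\mathsf{LRF}_{m-1}$ satisfies $\|\varphi-g\|_{\rm rms}\ge1-\delta$.*

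*Proof.* For $0<x<1$, let $\mathcal Ah(x)=(1-x)\sum_th(t)x^t$. A geometric distribution is a mixture of uniform distributions on initial intervals, so $|\mathcal Ah(x)|\le\|h\|_{\rm rms}$.

For $h(t)=\lambda_l^t$ and real $s>0$,
$$\mathcal Ah(\lambda_s)=\frac{1+\Delta^l}{1+\Delta^l+\Delta^s}.$$
As $\Delta\to\infty$, this tends to $1$ if $s<l$ and to $0$ if $s>l$. So for large $\Delta$,
$$\sigma_a\,\mathcal A\varphi(\lambda_{a-1/2})\ge1-\delta,\qquad a=1,\dots,m .$$

Suppose $\|\varphi-g\|_{\rm rms}<1-\delta$. Then $\mathcal Ag$ converges on $(0,1)$ and has strictly alternating signs at these $m$ points. It thus has at least $m-1$ zeros.

On the other hand, let $q$ be a monic polynomial of degree at most $m-1$ with $q(S)g=0$. Then $q^*(x)\sum_tg(t)x^t$ is a nonzero polynomial of degree at most $m-2$, and it vanishes at all of these zeros. This is a contradiction. ∎

### D.2 Proof of Theorem 4.3

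Let $\psi$ be the series (3) with $m=G+1$ and nodes $x_l$. Its weights satisfy $\sum_lc_l=2G+1$. Define vectors in $\mathbb R^{G+1}$ by
$$u_i=\big(\sqrt{c_l}\,x_l^i\big)_l,\qquad w=\Big((-1)^{G+1-l}\sqrt{c_l/(2G+1)}\Big)_l .$$
Since $w$ is a unit vector, the matrix with entries
$$u_i^\top(I-ww^\top)u_j=f(i+j)-\frac{\psi(i)\psi(j)}{2G+1}$$
has rank at most $G$. By (4), $\|\psi\|_\infty\le1$. So $f$ is $(G,\frac1{2G+1})$-Hankel.

Next take $\varphi$ from Lemma D.1 with $m=2G+1$, and set $x_l=\lambda_{2l-1}$. Then
$$f(t)-\varphi(t)=2\sum_{l=1}^G\lambda_{2l}^t ,$$
which lies in $\mathsf{LRF}_G$. For any $g\in\mathsf{LRF}_G$ we can therefore write $f-g=\varphi-g'$ with $g'\in\mathsf{LRF}_{2G}$. Lemma D.1 gives $\|f-g\|_{\rm rms}\ge1-\delta$. Hence $\kappa_{\rm rms}(G,G)\ge2G+1$, and Theorem 4.1 gives equality. ∎

### D.3 Proof of Theorem 5.2

Take $\varphi$ from Lemma D.1 with $m=k+1$ and $\delta=1/2$. By (4), it suffices to approximate the $m\times m$ matrix $(\sigma_{\max(a,b)})$ by a matrix of rank at most $G$, with entrywise error $C\log^{3/2}(m)/\sqrt G$.

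Place $1,\dots,m$ in order on leaves of a complete binary tree of depth $\ell=\lceil\log_2m\rceil$. We define vectors $X_a$ and $Y_b$ with one coordinate for each non-root node $v$.

- If the subtree at $v$ contains $a$, let $X_a(v)$ be $\sigma_a$ when $v$ is a right child and $1$ when $v$ is a left child.
- If the subtree at the sibling of $v$ contains $b$, let $Y_b(v)$ be $1$ when $v$ is a right child and $\sigma_b$ when $v$ is a left child.

Add one further coordinate for each $a$, in which $X_a$ equals $\sigma_a$ and $Y_a$ equals $1$. All other entries are zero. The supports of $X_a$ and $Y_b$ share exactly one coordinate, and
$$\langle X_a,Y_b\rangle=\sigma_{\max(a,b)},\qquad|X_a|^2=|Y_b|^2=\ell+1 .$$

We use the Johnson–Lindenstrauss lemma [13] in the following form. Given $2m$ unit vectors and $G\ge C_0\log m$, some linear map into $\mathbb R^G$ changes each pairwise inner product by at most $C_0\sqrt{\log m/G}$. Here $C_0$ is an absolute constant.

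This gives the required approximation when $G\ge C_0\log m$. When $G<C_0\log m$, the zero matrix suffices once $C$ is large enough. ∎

## Appendix E. Proof of Theorem 5.1

We divide the dyadic time scales into boundedly many blocks. On each block we approximate $f$ by a trigonometric polynomial with few frequencies. We then join these polynomials using decaying exponentials.

**Setup, Notations.** Theorem 4.1 covers $\epsilon=0$, so we may scale to $\epsilon=1$. Subtract the LRF of Theorem 4.2, which adds $G$ to the final order. We may then assume that $f$ is $(2G,1)$-Hankel and that $\|f\|_\infty\le9G^{3/2}$.

The matrix $M$ from the proof of Proposition 3.1 now has entries bounded by $10G^{3/2}$. Equip its row space with the supremum norm. By Auerbach's lemma [7], this space has a basis of unit vectors whose coordinate functionals have norm one. Expanding the rows in this basis and rescaling by $\sqrt{2G}$ gives $v_i,w_{nj}\in\mathbb R^{2G}$ with
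$$|f_n(i+j)-\langle v_i,w_{nj}\rangle|\le1,\qquad|w_{nj}|\le1,\qquad|v_i|\le P:=20G^3 .\tag{5}$$
Here $|\cdot|$ is the Euclidean norm. Note also that $\|f\|_\infty\le P$. Define the integers
$$Q=P^{2d},\qquad K=(32Q^2)^4,\qquad A=2Q^2\sqrt K .$$
Each is at most $(2G)^{O(d)}$. Fix an integer $s_*\ge0$. We first approximate $f$ on $0\le t\le2^{s_*}$.

**Step 1. Dividing the scales into epochs.** Let $\phi_x=v_x^{\otimes d}$. This lies in the space of symmetric tensors, whose dimension is
$$D=\binom{2G+d-1}{d}\le\min\big\{(3eG/d)^d,\ \sqrt Q\big\}.$$
Let $U_s$ be the uniform distribution on $\{0,\dots,2^s-1\}$. Let $\mathcal M_s$ be the set of finite mixtures of the $U_{s'}$ with $s'\ge s$. Define
$$\Sigma(\mu)=I+\mathbb E_{x\sim\mu}\,\phi_x\phi_x^\top,\qquad\Psi(s)=\sup_{\mu\in\mathcal M_s}\log\det\Sigma(\mu).$$
The function $\Psi$ is nonincreasing, with values in $[0,D\log(1+Q)]$. Partition $\{0,\dots,s_*\}$ into the maximal intervals on which $\lfloor2\Psi\rfloor$ is constant, and call them *epochs*. Since $Q\ge400$, there are at most $2\sqrt Q\log(1+Q)+1\le Q$ epochs.

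Fix an epoch, with largest element $s_1$. Choose $\mu=\sum_{s\ge s_1}\theta_sU_s\in\mathcal M_{s_1}$ such that $\log\det\Sigma(\mu)\ge\Psi(s_1)-\frac12$. For any $a$ in the epoch, the mixture $\mu'=(D\mu+U_a)/(D+1)$ lies in $\mathcal M_a$. Hence
$$e\ge\frac{\det\Sigma(\mu')}{\det\Sigma(\mu)}=\Big(\frac D{D+1}\Big)^D\det\Big(I+\frac{\Sigma(\mu)^{-1}\Sigma(U_a)}D\Big)\ge\frac{\operatorname{tr}\big(\Sigma(\mu)^{-1}\Sigma(U_a)\big)}{eD}.$$
Put $\Lambda_x=\big(\phi_x^\top\Sigma(\mu)^{-1}\phi_x\big)^{1/(2d)}$, so that $\Lambda_x\le P$. By Jensen's inequality,
$$\mathbb E_{x\sim U_a}\Lambda_x\le(e^2D)^{1/(2d)}\le8\sqrt{G/d}\qquad\text{for every $a$ in the epoch.}\tag{6}$$

**Step 2. Reproducing rows from larger scales.** For $u\in\mathbb R^{2G}$ let
$$\Phi(u)=|u|^{2d}+\mathbb E_{x'\sim\mu}\langle u,v_{x'}\rangle^{2d}=\langle u^{\otimes d},\Sigma(\mu)u^{\otimes d}\rangle .$$
Let $u_x$ minimize the coercive function $\Phi(u)/(2d)-\langle u,v_x\rangle$. Put $\gamma_x=u_x^{\otimes(2d-1)}$ and $\beta_{x'}=v_{x'}^{\otimes(2d-1)}$. The first-order condition reads
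$$v_x=\mathbb E_{x'\sim\mu}\langle\gamma_x,\beta_{x'}\rangle\,v_{x'}+|u_x|^{2d-2}u_x .\tag{7}$$
Pair (7) with $u_x$, and apply Cauchy–Schwarz to $\langle u_x^{\otimes d},\phi_x\rangle$. This gives
$$\Phi(u_x)=\langle u_x,v_x\rangle\le\Lambda_x\,\Phi(u_x)^{1/(2d)} .$$
Thus $\Phi(u_x)^{1-1/(2d)}\le\Lambda_x$. By the definition of $\Phi$ and Hölder's inequality,
$$|\gamma_x|=|u_x|^{2d-1}\le\Lambda_x,\qquad\mathbb E_{x'\sim\mu}|\langle\gamma_x,\beta_{x'}\rangle|\le\Lambda_x .$$
Now pair (7) with $w_{nj}$ and use (5):
$$\big|f_n(x+j)-\mathbb E_{x'\sim\mu}\langle\gamma_x,\beta_{x'}\rangle f_n(x'+j)\big|\le1+2\Lambda_x .$$
For $a$ in the epoch and $t\ge2^a-1$, define
$$F_{n,a}(t)=\mathbb E_{x\sim U_a}\mathbb E_{x'\sim\mu}\langle\gamma_x,\beta_{x'}\rangle\,f_n(t-x+x').$$
Taking $j=t-x$, averaging over $x\sim U_a$ and using (6), we obtain
$$|f_n(t)-F_{n,a}(t)|\le1+16\sqrt{G/d}.\tag{8}$$

**Step 3. A Fourier representation.** Write $\mathbf e(\xi)=\exp(2\pi i\xi)$, and define
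$$\hat\gamma_a(\xi)=2^{-a}\sum_{x<2^a}\gamma_x\,\mathbf e(-x\xi),\qquad\hat\beta_s(\xi)=2^{-s/2}\sum_{x'<2^s}\beta_{x'}\,\mathbf e(x'\xi),$$
$$\hat f_{n,s}(\xi)=2^{-s/2}\sum_{t<(K+1)2^s}f_n(t)\,\mathbf e(-t\xi),\qquad\psi_n=\sum_s\theta_s\hat f_{n,s}\hat\beta_s .$$
For $2^a-1\le t\le K2^{s_1}$, Fourier inversion gives
$$F_{n,a}(t)=\int_0^1\hat\gamma_a(\xi)^\top\psi_n(\xi)\,\mathbf e(t\xi)\,d\xi .\tag{9}$$
Define a measure on $[0,1)$ by
$$\nu(Z)=Q^{-2}\sum_s\theta_s\int_Z|\hat\beta_s|^2 .$$
It depends on the epoch, but not on $n$ or $a$. Its total mass is at most one, since $|\beta_{x'}|\le Q$.

By Parseval's identity, $\int_0^1|\hat f_{n,s}|^2\le(K+1)P^2$. Using Cauchy–Schwarz and $P^2\le Q$, we have
$$|\hat\gamma_a|\le P,\qquad P\int_Z|\psi_n|\le A\sqrt{\nu(Z)}\quad\text{for every measurable }Z\subseteq[0,1).\tag{10}$$

**Step 4. Few frequencies on each block.** Let $\mathcal D_s$ be the partition of $[0,1)$ into dyadic intervals of length $2^{-s}$. The energy
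$$\mathcal E(s)=\sum_{J\in\mathcal D_s}\nu(J)^2$$
is nonincreasing, with values in $[0,1]$. Partition the epoch into the maximal intervals on which $\lfloor A^{10}\mathcal E\rfloor$ is constant, and call them *blocks*. There are at most $2A^{10}$ blocks in the epoch.

Fix a block $\{a,\dots,b\}$, and let $t$ lie in its *window* $[2^a-1,\,K2^b]$. We make three changes to the integral (9). Each costs at most $1$.

*(a) Discarding intervals where $\hat\gamma_a$ is small.* Call $J\in\mathcal D_a$ *active* if $\sup_J|\hat\gamma_a|>P/A$. By (10), the inactive intervals together contribute at most $1$.

To count the active intervals, sum the inequality
$$\sup_J|\hat\gamma_a|^2\le2^a\int_J|\hat\gamma_a|^2+2\int_J|\hat\gamma_a|\,|\hat\gamma_a'|$$
over $J\in\mathcal D_a$. We have $\|\hat\gamma_a\|_{L^2}^2\le2^{-a}P^2$ and $\|\hat\gamma_a'\|_{L^2}\le2\pi2^a\|\hat\gamma_a\|_{L^2}$, so the sum is at most $(1+4\pi)P^2$. Hence at most $14A^2\le A^3$ intervals are active.

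*(b) Shrinking each active interval.* For active $J$, let $J^*\in\mathcal D_b$ be a subinterval of $J$ with the largest $\nu$-mass. Then
$$\nu(J\setminus J^*)^2\le\nu(J)^2-\nu(J)\nu(J^*)\le\nu(J)^2-\sum_{J'\in\mathcal D_b,\ J'\subseteq J}\nu(J')^2\le\mathcal E(a)-\mathcal E(b)\le A^{-10}.$$
The sets $J\setminus J^*$ therefore have total mass at most $A^3A^{-5}=A^{-2}$. By (10), discarding them costs at most $1$.

*(c) Discretizing.* Cut each $J^*$ into $7KA$ equal pieces. On each piece, replace $\mathbf e(t\xi)$ by its value at the left endpoint. Since $t\le K2^b$, this changes $\mathbf e(t\xi)$ by at most $1/A$. By (10), the cost is at most $1$.

What remains is a trigonometric polynomial in $t$ with at most $7KA^4$ frequencies, and these frequencies do not depend on $n$. Let $p_n$ be its real part. By (8) and (10),
$$\|p_n\|_\infty\le A,\qquad|f_n(t)-p_n(t)|\le4+16\sqrt{G/d}\quad\text{on the window.}\tag{11}$$

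**Step 5. Joining the blocks.** List the blocks of all epochs in increasing order as $\{a_i,\dots,b_i\}$ for $i=1,\dots,m$. Then $m\le2QA^{10}$, $a_1=0$, $a_{i+1}=b_i+1$ and $b_m=s_*$. Let $p_{n,i}$ be the polynomials from Step 4.

Put $E_0=0$, $E_m=1$, and
$$E_i(t)=\exp\big(-t/(K^{3/4}2^{b_i})\big)\qquad\text{for }0<i<m .$$
The weights $E_i-E_{i-1}$ are nonnegative and sum to one. Define
$$g_n=\sum_{i=1}^m(E_i-E_{i-1})\,p_{n,i}.$$

Fix $t\le2^{s_*}$. We bound the total weight of the blocks whose windows miss $t$.

- The blocks with $K2^{b_i}<t$ form an initial segment that excludes block $m$. If it is nonempty and $i$ is its last index, its weight is $E_i(t)\le\exp(-K^{1/4})\le6K^{-3/4}$.
- The blocks with $2^{a_i}-1>t$ form a final segment that excludes block $1$. If it is nonempty and $i$ is its first index, its weight is $1-E_{i-1}(t)\le t/(K^{3/4}2^{a_i-1})\le2K^{-3/4}$.

Since $|f_n-p_{n,i}|\le2A$ everywhere, these blocks add at most $16AK^{-3/4}=32Q^2K^{-1/4}=1$ to the error. Together with (11),
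$$|f_n(t)-g_n(t)|\le5+16\sqrt{G/d}\le21\sqrt{G/d}\qquad\text{for }0\le t\le2^{s_*}.$$

**Completing the proof.** All the $g_n$ are linear combinations of one set of at most $4m\cdot7KA^4\le A^{17}$ exponentials, and this set is closed under complex conjugation. Hence $g\in\mathsf{LRF}_{A^{17}}$. Also $\|g\|_\infty\le A$. Neither bound depends on $s_*$.

Let $s_*\to\infty$ and take a pointwise convergent subsequence. By Proposition 3.3 the limit lies in $\mathsf{LRF}_{A^{17}}$, and it satisfies the error bound for all $t$. Adding back the LRF subtracted at the start gives order at most $A^{17}+G\le(2G)^{Cd}$. ∎
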